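# Optimal Weights and Variance Lower Bounds for a Class of Interacting Markov Chain Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the central limit theorem of Bercu, Del Moral and Doucet for interacting Markov chain Monte Carlo with conditionally independent draws, the error made $l$ levels earlier enters the variance with the factor $\binom{2l}{l}$. We study how far weighted occupation measures can reduce this variance. The weights form an arbitrary deterministic nonnegative triangular array with effective sample size of order $n$, and the same weighted measure is used for interaction and for estimation.

When one array serves all levels, we prove a variational lower bound for every regular model with nonzero local variances. For unit local variances, the best asymptotic variance at level $k$ is equivalent to $k\log^2k/(2\pi^2\log\log k)$, against $k+1$ for a mean field particle system. For local variances $\rho^{2l}$, we compute its limit as $k\to\infty$ and construct weights attaining it. When the array may change with the level, unit local variances still force an asymptotic variance of at least $ck\log^2k/(\log\log k)^7$ at some level $j\le k$.

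**Key words:** Interacting Markov chain Monte Carlo, weighted occupation measures, variance lower bounds, Carleman inequality, quadrature domains, Feynman-Kac semigroups.

**AMS Subject Classification:** Primary 65C05, 60J22; secondary 47A10, 31A05.

## 1 Introduction

### 1.1 Measure-valued equations and the cost of sequential interaction

Consider probability measures $\pi^{(l)}$ on measurable spaces $S^{(l)}$, linked by equations
$$\pi^{(l)}=\Phi_l(\pi^{(l-1)}),\qquad l\ge1 .$$
A mean field particle method approximates them with a population whose size is fixed in advance [6]. Interacting Markov chain Monte Carlo (i-MCMC) methods [4; 7] draw the $n$-th sample at each level using only the earlier samples of the level below. They can therefore be continued for as long as one wishes.

Bercu, Del Moral and Doucet [2] computed what this costs. Let $\sigma_l^2$ be the local variance contributed to level $k$ by level $k-l$. The mean field asymptotic variance is $\sum_{l\le k}\sigma_l^2$, whereas that of i-MCMC is
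$$\sum_{0\le l\le k}\binom{2l}{l}\sigma_l^2 . \tag{1.1}$$
The binomial factors come from iterating the Cesàro average. This raises the question of how much of (1.1) is due to that particular average, and how much is forced by the order in which the samples are drawn.

Later central limit theorems cover more general transitions [3; 10], and Atchadé [1] showed that related adaptive samplers can be inefficient. For sequentially interacting diffusions, Du, Jiang and Li [8] obtained upper bounds for weighted empirical measures. With uniform weights, Wang and Zhao [15] found a fluctuation hierarchy with the same binomial covariances. Shkolnikov and Yeung [14] recovered mean field fluctuations under a column balance condition, which excludes the uniform sequential system. To our knowledge, these works give no lower bound valid for all weights, and do not identify the best weights.

We prove such a lower bound, and show that it is asymptotically exact in $k$ for constant and for geometric local variances. For weights depending only on the ratio of the two time indices, the obstruction is a Poisson–Jensen inequality. A similar mechanism is known in control theory as string instability [13]. Arbitrary arrays have no transfer function, and we treat them with a resolvent inequality for nilpotent matrices in the spirit of Carleman [5]. Its proof uses a weighted quadrature domain, an idea from the theory of Hele-Shaw flows [11; 12].

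Section 1.2 describes the algorithm. The theorems are stated in section 2 and illustrated in section 3. Section 4 reduces them to estimates on the weights. Sections 5 and 6 contain the lower bound and the matching constructions, and section 7 treats level dependent weights. The quadrature domain is built in the appendix.

### 1.2 Description of the weighted algorithm

An *averaging rule* is a deterministic nonnegative array $T=(T(n,p))_{n,p\ge0}$ such that $T(n,p)=0$ for $p\ge n$ and $\sum_pT(n,p)=1$ for $n\ge1$. It is *admissible* if
$$c_T:=\sup_n\ n\sum_pT(n,p)^2<\infty .$$
This says exactly that the rule estimates the mean of independent samples at the rate $n^{-1/2}$.

Given admissible rules $T_0,T_1,\dots$, put
$$\eta_n^{(j)}=\sum_{p<n}T_j(n,p)\,\delta_{X_p^{(j)}},\qquad n\ge1 .$$
Let $\mathscr F_n$ be generated by all the $X_p^{(j)}$ with $p\le n$. Given $\mathscr F_{n-1}$, the variables $X_n^{(j)}$, $j\ge0$, are independent with laws
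$$\mu_n^{(0)}=\pi^{(0)},\qquad \mu_n^{(j)}=\Phi_j(\eta_n^{(j-1)})\quad(j,n\ge1).$$
The initial laws $\mu_0^{(j)}$, $j\ge1$, are arbitrary. The choice $T_j(n,p)=1/n$ gives the algorithm of [2], with the index of $\eta_n$ shifted by one.

### 1.3 Notation and conventions

We write $\mathscr B(S)$ for the bounded measurable functions on $S$, and $\mathscr B_1(S)$ for its unit ball. For matrices, $\|\cdot\|$ is the Euclidean operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For random variables, $\|\cdot\|_m$ is the $\mathbb L_m$ norm. Constants $c,C$ may change between lines. We set
$$L=\log k,\qquad \Lambda=\log\log k,\qquad \omega=\omega(\xi)=\sqrt{\xi^2+1/4},\qquad \kappa(d\xi)=\frac{d\xi}{2\pi\omega^2}.$$
The probability measure $\kappa$ on $\mathbb R$ is the Poisson kernel of the half plane $\mathbb H=\{\Re s>0\}$ at $s=1/2$. In particular,
$$\int\log(\xi^2+r^2)\,\kappa(d\xi)=2\log(r+1/2),\qquad r>0. \tag{1.2}$$

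## 2 Variance theorems

We assume throughout that, for each $l\ge1$, there is a bounded integral operator $D_l$ such that
$$\Big|\big[\Phi_l(\mu)-\pi^{(l)}-(\mu-\pi^{(l-1)})D_l\big](f)\Big|\le\int\big[(\mu-\pi^{(l-1)})(h)\big]^2\,\Gamma_l(f,dh) \tag{2.1}$$
for all probability measures $\mu$ and all $f\in\mathscr B_1(S^{(l)})$. Here $\Gamma_l(f,\cdot)$ is a positive measure on $\mathscr B_1(S^{(l-1)})$ whose mass is bounded in $f$. The regularity conditions of [2] imply (2.1).

For $f\in\mathscr B(S^{(k)})$ and $0\le l\le k$, define
$$f^{[l]}=D_{k-l+1}\cdots D_kf,\qquad \sigma_l^2=\sigma_l^2(k,f)=\operatorname{Var}_{\pi^{(k-l)}}(f^{[l]}),$$
with $f^{[0]}=f$. The asymptotic variance is
$$V_k(f)=\limsup_{n\to\infty}\ n\operatorname{Var}\big(\eta_n^{(k)}(f)\big).$$
We denote by $V_k^*(f)$ its infimum over all admissible rules $T=T_0=\dots=T_k$.

For a polynomial $Q(y)=\sum_{l\le k}\sigma_l^2y^{l+1}$ with $\sigma_0>0$, let
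$$\mathcal J(Q)=\inf\Big\{\frac1{2\pi}\int_{\mathbb R}Q(x(\xi))\,d\xi\ :\ x>0,\ \ \log x\in\mathbb L_1(\kappa),\ \int\log x\,d\kappa=0\Big\}. \tag{2.2}$$

**Theorem 2.1.** *Suppose that $\sigma_0,\dots,\sigma_k$ are positive and that one admissible rule is used at all levels. Then*
$$V_k(f)\ \ge\ \liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\operatorname{Var}\big(\eta_n^{(k)}(f)\big)\ \ge\ \mathcal J(Q).$$

Given $\rho\in(0,1)$, let $a>0$ be the unique solution of the first equation below, and define $J(\rho)$ by the second:
$$\log\frac1\rho=\frac2\pi\int_0^{\pi/2}\operatorname{arsinh}\Big(\frac1{2a\sin\tau}\Big)d\tau,\qquad
J(\rho)=\frac{a^2}{\pi\rho^2}\int_0^{\pi/2}\frac{d\tau}{1+\sqrt{1+4a^2\sin^2\tau}}. \tag{2.3}$$

**Theorem 2.2.** *Let $\rho\in(0,1)$.*

*(i) There is an admissible rule, depending only on $\rho$, whose use at all levels gives*
$$V_k(f)=\lim_{n\to\infty}n\,\mathbb E\Big(\big[\eta_n^{(k)}(f)-\pi^{(k)}(f)\big]^2\Big)\le J(\rho)$$
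*whenever $\sigma_l(k,f)\le\rho^l$ for all $l\le k$.*

*(ii) If functions $f_k$ satisfy $\sigma_l(k,f_k)=\rho^l$ for all $0\le l\le k$, then $V_k^*(f_k)\to J(\rho)$ as $k\to\infty$.*

*(iii) As $\rho\uparrow1$, we have $(1-\rho^2)J(\rho)\sim\pi^{-2}\log^2(1-\rho)$.*

**Theorem 2.3.** *If $\sigma_l(k,f_k)=1$ for all $0\le l\le k$, then*
$$V_k^*(f_k)\sim\frac{k\log^2k}{2\pi^2\log\log k}\qquad(k\to\infty).$$
*For a suitable rule depending on $k$, the same equivalent holds for $\max_{j\le k}V_j(f_j)$. Every fixed admissible rule, used at all levels, has $\liminf_kV_k(f_k)^{1/k}>1$.*

If all levels are required to be accurate, changing the rule from level to level can gain at most a power of $\log\log k$.

**Theorem 2.4.** *There are universal constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, and suppose that $\sigma_l(j,f_j)\ge1$ for $0\le l\le j\le k$. Then, for arbitrary admissible rules $T_0,\dots,T_k$,*
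$$\max_{j\le k}V_j(f_j)\ \ge\ c\,\frac{k\log^2k}{(\log\log k)^7}.$$

In these statements $n$ tends to infinity before $k$. They concern the measures that drive the algorithm, and do not cover random weights or estimators formed with a separate set of output weights. We do not claim that Theorem 2.1 is attained for every $Q$, or that the exponent 7 is optimal.

## 3 Feynman-Kac semigroups

Condition (2.1) holds for the mappings
$$\Phi_{l+1}(\mu)(f)=\mu(G_l\,\mathsf M_{l+1}f)/\mu(G_l),$$
where the $\mathsf M_l$ are Markov transitions and $0<\inf G_l\le\sup G_l<\infty$; see [2, section 3].

Take $S^{(l)}=\{-1,1\}$, $G_l=1$ and $f(x)=x$, with $\pi^{(0)}$ and all initial laws uniform. Let $\mathsf M_l$ keep the state with probability $(1+\rho)/2$, where $0<\rho\le1$. Then $\sigma_l=\rho^l$, and the asymptotic variances compare as follows when $k\to\infty$.

| | Mean field | Uniform weights [2] | Best common rule |
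|---|---|---|---|
| $\rho<1/2$ | $(1-\rho^2)^{-1}$ | $(1-4\rho^2)^{-1/2}$ | $J(\rho)$ |
| $1/2\le\rho<1$ | $(1-\rho^2)^{-1}$ | $\infty$ | $J(\rho)$ |
| $\rho=1$ | $k+1$ | $\sim4^{k+1}/(3\sqrt{\pi k})$ | $\sim kL^2/(2\pi^2\Lambda)$ |

The lower bounds also constrain the law of the samples. Follow level $k$ by one selection step with $G_k(x)=1+x/2$ and no mutation. The variable $m=\eta_n^{(k)}(f)$ is centered by symmetry, so
$$\mathbb E f(X_n^{(k+1)})-\pi^{(k+1)}(f)=\mathbb E\,\frac{m+1/2}{1+m/2}-\frac12=-\frac38\,\mathbb E\,\frac{m^2}{1+m/2}\le-\frac14\operatorname{Var}(m).$$
Thus the variance studied here becomes a bias of each new sample. For $n$ mean field particles, the same identity bounds the absolute bias by $\frac3{4n}\sum_{l\le k}\rho^{2l}$.

## 4 A multilevel expansion formula

Write $T^{[l]}=T_kT_{k-1}\cdots T_{k-l}$. For general rules the nonlinear remainder need not be negligible, because the first few samples may keep large weights. We remove these samples by conditioning.

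**Proposition 4.1.** *Suppose that $T_0,\dots,T_k$ are admissible and that $\sigma_0,\dots,\sigma_k>0$. For every $\varepsilon>0$, all sufficiently large $M$ satisfy*
$$\operatorname{Var}\big(\eta_n^{(k)}(f)\big)\ge(1-\varepsilon)\sum_{l\le k}\sigma_l^2\sum_{p>M}T^{[l]}(n,p)^2\qquad\text{for all }n\ge1 .$$

**Proof of Proposition 4.1:** We adapt the expansion of [2, section 5]. Put $e_n^{(j)}=\eta_n^{(j)}-\pi^{(j)}$, with $e_0^{(j)}=0$, and
$$\delta_p^{(j)}=\delta_{X_p^{(j)}}-\mu_p^{(j)},\qquad r_p^{(j)}=\mu_p^{(j)}-\pi^{(j)}-e_p^{(j-1)}D_j,\qquad r_p^{(0)}=0 .$$
Iterating $e^{(j)}=T_j\big(\delta^{(j)}+r^{(j)}+e^{(j-1)}D_j\big)$ gives
$$e_n^{(k)}(f)=\sum_{l\le k}\sum_pT^{[l]}(n,p)\,\big[\delta_p^{(k-l)}+r_p^{(k-l)}\big](f^{[l]}). \tag{4.1}$$

Let $\epsilon_j(n)=\sup_{h\in\mathscr B_1}\|e_n^{(j)}(h)\|_4$. By (2.1), we have $\|(\mu_p^{(j)}-\pi^{(j)})(h)\|_4\le C\epsilon_{j-1}(p)$ for $p\ge1$ and $h\in\mathscr B_1$. The Burkholder and Cauchy–Schwarz inequalities then give
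$$\epsilon_j(n)^2\le\frac Cn\Big(1+\sum_{p<n}\epsilon_{j-1}(p)^2\Big),\qquad \epsilon_{-1}=0 .$$
By induction, $\epsilon_j(n)^2\le C\log^j(n+1)/n$. Using (2.1) again, we obtain
$$\big\|r_p^{(k-l)}(f^{[l]})\big\|_2\le C(p+1)^{-3/4},\qquad \lim_{p\to\infty}\big\|\delta_p^{(k-l)}(f^{[l]})\big\|_2=\sigma_l. \tag{4.2}$$

Now project (4.1) onto the orthogonal complement of $\mathbb L_2(\mathscr F_M)$. The squared norm of the projection is at most the variance. The terms with $p\le M$ disappear. The $\delta$ terms with $p>M$ are unchanged and mutually orthogonal. By (4.2), the remaining terms have total norm at most
$$CM^{-1/4}\sum_{l\le k}\Big(\sum_{p>M}T^{[l]}(n,p)^2\Big)^{1/2}.$$
Since every $\sigma_l$ is positive, the triangle inequality concludes the proof. ∎

For the upper bounds, let $g$ be a bounded continuous probability density on $(0,1]$, and define
$$T_g(n,p)=\int_{p/n}^{(p+1)/n}g(u)\,du\quad(p<n),\qquad \phi_g(s)=\int_0^1u^{s-1/2}g(u)\,du .$$

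**Proposition 4.2.** *The rule $T_g$ is admissible. If it is used at all levels, then*
$$V_k(f)=\lim_nn\,\mathbb E\big(e_n^{(k)}(f)^2\big)=\sum_{l\le k}\frac{\sigma_l^2}{2\pi}\int|\phi_g(i\xi)|^{2l+2}\,d\xi .$$

**Proof of Proposition 4.2:** The bound $T_g(n,p)\le C/n$ gives admissibility and
$$nT_g^{l+1}(n,p)\le C^{l+1}\Big(1+\log\frac n{p+1}\Big)^l. \tag{4.3}$$
By (4.2) and (4.3), the remainder in (4.1) is $O(n^{-3/4})$ in $\mathbb L_2$.

For $u\in(0,1)$, the quantity $nT_g^{l+1}(n,\lfloor nu\rfloor)$ is a Riemann sum. It converges to the density $g_{l+1}(u)$ of a product of $l+1$ independent variables with density $g$. Dominated convergence, using (4.3), shows that level $k-l$ contributes $\sigma_l^2\int_0^1g_{l+1}^2$ to the limit. The Mellin–Plancherel formula gives the result. ∎

## 5 Proof of the variational lower bound

In this section $Q(y)=\sum_{l\le k}\sigma_l^2y^{l+1}$, and only $\sigma_0$ is required to be positive. For every $\lambda>0$, definition (2.2) implies
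$$\mathcal J(Q)\ge\frac1{2\pi}\int\min_{y>0}\Big[Q(y)-\frac\lambda{\omega^2}\log y\Big]d\xi. \tag{5.1}$$
The inner minimum is attained at the solution $x=x(\xi)$ of
$$xQ'(x)=\lambda/\omega^2. \tag{5.2}$$
As $\lambda$ increases, $\int\log x\,d\kappa$ increases continuously from $-\infty$ to $\infty$. For the value of $\lambda$ at which it vanishes, $x$ is therefore a minimizer in (2.2).

Put $q(z)=Q(|z|^2)$. Let $\mathsf m$ be the measure on $\mathbb C$ with density $\Delta q/(2\pi)$. It is positive and rotation invariant, and integration of each monomial gives
$$\int_{\mathbb C}\log^+|z/w|\ \mathsf m(dw)=q(z). \tag{5.3}$$
The next lemma is proved in the appendix.

**Lemma 5.1.** *There is a bounded domain $\Omega\subset\mathbb C$ such that, for all $z\in\mathbb C$,*
$$2\mathcal J(Q)\log|1-z|\le\int_\Omega\log|1-z/w|\ \mathsf m(dw).$$

It yields the following resolvent inequality. For $Q(y)=y$ one has $\mathcal J(Q)=1$, which corresponds to the leading constant in Carleman's bound $\log\|(I-A)^{-1}\|^2\le1+\|A\|_{HS}^2$.

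**Proposition 5.2.** *For every nilpotent matrix $A$ and every $\delta>0$,*
$$\mathcal J(Q)\,\log\big(\delta^2\|(I-A)^{-1}\|^2\big)\le\max_{\|E\|_{HS}\le\delta}\ \sum_{l\le k}\sigma_l^2\,\|(A+E)^{l+1}\|_{HS}^2,$$
*where $E$ ranges over complex matrices.*

**Proof of Proposition 5.2:** Choose unit vectors $b,b'$ such that $G(w)=b^*(w-A)^{-1}b'$ satisfies $|G(1)|=\|(I-A)^{-1}\|$. Let $\alpha$ be uniform on $[0,2\pi]$, and let $z_j$ be the eigenvalues of $A_\alpha=A+\delta e^{i\alpha}b'b^*$.

Since $A$ is nilpotent, the determinant formula for a rank one perturbation reads
$$\prod_j(1-z_j/w)=1-\delta e^{i\alpha}G(w),\qquad w\ne0 .$$
By Jensen's formula,
$$U(w):=\mathbb E\sum_j\log|1-z_j/w|=\log^+\big(\delta|G(w)|\big)\ge0 .$$
The mean of $U$ on the circle $|w|=r$ is $\mathbb E\sum_j\log^+(|z_j|/r)$. Hence Lemma 5.1, the positivity of $U$ and (5.3) give
$$2\mathcal J(Q)\,U(1)\le\int_\Omega U\,d\mathsf m\le\int_{\mathbb C}U\,d\mathsf m=\mathbb E\sum_jq(z_j).$$
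It remains to apply Schur's inequality $\sum_j|z_j|^{2l+2}\le\|A_\alpha^{l+1}\|_{HS}^2$. ∎

**Corollary 5.3.** *For every admissible rule $T$ and every integer $M\ge0$,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\sum_{l\le k}\sigma_l^2\sum_{p>M}T^{l+1}(n,p)^2\ge\mathcal J(Q).$$

**Proof of Corollary 5.3:** Let $A$ be the restriction of $T$ to the indices in $(M,N]$. By strict triangularity, $A$ is nilpotent and $A^{l+1}$ is the restriction of $T^{l+1}$. The triple sum is therefore $\sum_l\sigma_l^2\|A^{l+1}\|_{HS}^2$.

The $n$-th entry of $(I-A)\mathbf 1$ is $\sum_{p\le M}T(n,p)$, whose square is at most $(M+1)c_T/n$. Consequently,
$$\|(I-A)^{-1}\|^2\ge\frac{N-M}{C\log N}.$$
Admissibility also gives $\|A\|_{HS}^2\le C\log N$. Take $\delta=(\log N)^{-k}$. For $\|E\|_{HS}\le\delta$ and $l\le k$,
$$\|(A+E)^{l+1}-A^{l+1}\|_{HS}\le(l+1)\,\delta\,(1+\|A\|_{HS})^l=O(1).$$
The left side of Proposition 5.2 is at least $(\mathcal J(Q)-o(1))\log N$, and the claim follows. ∎

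**Proof of Theorem 2.1:** The first inequality follows from the definition of $V_k$. For the second, combine Proposition 4.1 with Corollary 5.3 and let $\varepsilon\to0$. ∎

## 6 Proof of the sharp estimates

### 6.1 Geometric local variances

Let $a$ and $\rho$ be related by (2.3), and let $\langle\cdot\rangle$ denote the mean over $\tau\in(0,\pi/2)$. Put
$$r(\tau)=\sqrt{1/4+a^2\sin^2\tau},\qquad C_a=e^{\langle\log(1/2+r)\rangle},\qquad \phi_a(s)=C_a\,e^{-\langle\log(s+r)\rangle}.$$
We have $\operatorname{arsinh}\frac1{2a\sin\tau}=\log\frac{1/2+r}{a\sin\tau}$ and $\langle\log\sin\tau\rangle=-\log2$. So the first equation of (2.3) says that $\rho=a/(2C_a)$.

**Lemma 6.1.** *There is a bounded continuous probability density $g_a$ on $(0,1]$ with $\phi_{g_a}=\phi_a$. With $\vartheta=\operatorname{arsinh}(\omega/a)$, we have*
$$|\phi_a(i\xi)|=\rho^{-1}e^{-\vartheta},\qquad \frac1{2\pi}\int\frac{d\xi}{e^{2\vartheta}-1}=\rho^2J(\rho). \tag{6.1}$$

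**Proof of Lemma 6.1:** We use the Markov–Krein representation; see [9]. If $(d_i)_{i\le m}$ has the Dirichlet law with all parameters $1/m$, the Dirichlet integral gives
$$\mathbb E\Big(s+\sum_id_ir_i\Big)^{-1}=\prod_i(s+r_i)^{-1/m},\qquad s,r_i>0 .$$
Take $r_i=r(i\pi/2m)$, and let $\nu_a$ be a weak limit point of the laws of $\sum_id_ir_i$. It is a probability measure on $[1/2,r(\pi/2)]$, and $\phi_a(s)=C_a\int(s+y)^{-1}\nu_a(dy)$. Therefore the mixture of powers
$$g_a(u)=C_a\int u^{y-1/2}\,\nu_a(dy)$$
has transform $\phi_a$. It is continuous, bounded by $C_a$, and has mass $\phi_a(1/2)=1$.

The first identity in (6.1) follows from the classical integral
$$\big\langle\log(\omega^2+a^2\sin^2\tau)\big\rangle=2\log\frac{\omega+\sqrt{\omega^2+a^2}}2 .$$
For the second, write $(e^{2\vartheta}-1)^{-1}=\frac12\big(\sqrt{1+a^2/\omega^2}-1\big)$ and substitute $\xi=\frac12\cot\tau$. ∎

**Proof of Theorem 2.2:** Put $x(\xi)=|\phi_a(i\xi)|^2$ and $Q_\infty(y)=y/(1-\rho^2y)$. By (6.1),
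$$\frac1{2\pi}\int Q_\infty(x)\,d\xi=J(\rho).$$
Proposition 4.2, applied to $g_a$, proves (i).

By (1.2) we have $\int\log x\,d\kappa=0$. Moreover,
$$xQ_\infty'(x)=\frac1{4\rho^2\sinh^2\vartheta}=\frac\lambda{\omega^2},\qquad\text{where }\lambda=\frac{a^2}{4\rho^2}.$$
Apply (5.1) with this $\lambda$ to $Q_k(y)=\sum_{l\le k}\rho^{2l}y^{l+1}$. The functions being minimized are convex. They increase to $Q_\infty(y)-\lambda\omega^{-2}\log y$, uniformly near its strict minimizer $x(\xi)$. Their minima therefore increase to $Q_\infty(x)-\lambda\omega^{-2}\log x$. The minimum for $k=0$ is integrable in $\xi$, so monotone convergence gives $\liminf_k\mathcal J(Q_k)\ge J(\rho)$. With Theorem 2.1 and (i), this proves (ii).

Finally, put $\epsilon=\log(1/\rho)$. Splitting the integrals in (2.3) at $\tau=1/a$ gives, as $a\to\infty$,
$$\epsilon\sim\frac{\log a}{\pi a},\qquad \rho^2J(\rho)\sim\frac{a\log a}{2\pi}\sim\frac{\log^2\epsilon}{2\pi^2\epsilon}. \tag{6.2}$$
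Since $1-\rho^2\sim2\epsilon$, this is (iii). ∎

### 6.2 Unit local variances

**Proof of Theorem 2.3:** Here $Q(y)=y+\dots+y^{k+1}$.

*Upper bound.* Choose $a$ so that $\epsilon=\log(1/\rho)=(\Lambda-2\log\Lambda)/(k+1)$. Let $U$ have density $g_a$. Let $U'$ be independent of $U$, equal to $1$ with probability $1-2\epsilon$, and otherwise drawn from the density $(\Lambda+\frac12)u^{\Lambda-1/2}$. The product $UU'$ has a bounded continuous density $g$ on $(0,1]$, and
$$\phi_g(s)=\phi_a(s)\Big(1-2\epsilon+2\epsilon\,\frac{\Lambda+1/2}{s+\Lambda}\Big).$$
At $s=i\xi$, the second factor has modulus at most $e^{\epsilon/\Lambda}$, and at most $e^{-\epsilon}$ if $|\xi|\ge4\Lambda$. Thus $|\phi_g(i\xi)|\le e^{\epsilon(1+1/\Lambda)}$ everywhere, and $|\phi_g(i\xi)|\le e^{-\vartheta}$ for $|\xi|\ge4\Lambda$. Proposition 4.2, (6.1) and (6.2) give
$$\max_{j\le k}V_j(f_j)\le\rho^2J(\rho)+C\Lambda k\,e^{2(k+1)\epsilon(1+1/\Lambda)}=(1+o(1))\frac{kL^2}{2\pi^2\Lambda}+O\Big(\frac{kL^2}{\Lambda^3}\Big).$$

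*Lower bound.* We may assume that $\mathcal J=\mathcal J(Q)\le kL^2$. Let $x$ be the minimizer in (2.2), and put $h=\log^+(1/x)$. For $\gamma\in(0,1)$ and $y\ge1$ we have $Q(y)\ge(1-\gamma)k\,y^{\gamma k}$. Since $\omega^{-2}\le4$, Jensen's inequality gives
$$\exp\Big(\gamma k\int\log^+x\,d\kappa\Big)\le1+\frac{4L^2}{1-\gamma}.$$
As $\gamma$ is arbitrary, it follows that $\int h\,d\kappa=\int\log^+x\,d\kappa\le(2+o(1))\Lambda/k$.

Next, $1+Q(x)\ge\int_0^ke^{-th}dt\ge(h+1/k)^{-1}$. By the Cauchy–Schwarz inequality,
$$\Big(\frac1{2\pi}\int_{-k}^k\frac{d\xi}\omega\Big)^2\le\Big(\frac k\pi+\mathcal J\Big)\Big(\frac1k+\int h\,d\kappa\Big).$$
The left side is equivalent to $L^2/\pi^2$. Hence $\mathcal J\ge(1-o(1))kL^2/(2\pi^2\Lambda)$, and Theorem 2.1 applies.

*A fixed rule.* Let $k\ge1$ be such that $V=V_k(f_k)$ is finite, and put $\widetilde Q(y)=y+y^{k+1}/V$. Proposition 4.1 with $\varepsilon=1/2$ and Corollary 5.3 give $\mathcal J(\widetilde Q)\le c_T+2$.

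The minimizer $x$ for $\widetilde Q$ is thus at most $1/e$ outside a set of Lebesgue measure at most $2\pi e(c_T+2)$. So $\int\log^+x\,d\kappa=\int\log^+(1/x)\,d\kappa\ge\gamma_T$, for some $\gamma_T>0$ independent of $k$. Jensen's inequality now gives
$$e^{(k+1)\gamma_T}\le1+\int x^{k+1}d\kappa\le1+4(c_T+2)V,$$
which proves the last assertion. ∎

## 7 Proof of the bound for level dependent weights

The proof counts the crossings of two independent ancestral lines. Their randomness creates crossings at every time scale, while a small variance limits the total number of crossings. In this section $c$ and $C$ are universal, and $k$ is large.

Put $K=4\max_{j\le k}V_j(f_j)$. We may assume that $K\le kL^2$.

### 7.1 The ancestral chain

Let $Y_0=n$, and draw $Y_{i+1}$ from $T_{k-i}(Y_i,\cdot)$ for $i<k$, with $0$ absorbing. The chain decreases strictly until it reaches $0$. Write $P_{i,i'}$ for its transition matrices. Proposition 4.1 with $\varepsilon=1/2$, applied at each level, provides an $M$ such that
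$$\sum_{i<i'\le k}\ \sum_{q>M}P_{i,i'}(p,q)^2\le K/p\qquad(p\ge1,\ i<k). \tag{7.1}$$

Since $T_j(p,q)\le(c_{T_j}/p)^{1/2}$, the variable $Y_k$ tends to infinity in probability with $n$. Fix $n$ such that $\mathbb P(Y_k\le M)\le1/L$ and $nL^{-4}\ge k+M$. From now on, real time indices of $Y$ and $P$ are rounded down.

Let $\mathcal E=\{Y_{k/2}>nL^{-4}\}$. On $\mathcal E^c\cap\{Y_k>M\}$ we have $M<Y_i\le nL^{-4}$ for all $i\ge k/2$. By Cauchy–Schwarz and (7.1),
$$\frac k2\,\mathbb P(\mathcal E^c,\ Y_k>M)^2\le KL^{-4}.$$
Hence $\mathbb P(\mathcal E^c)\le3/L$. On $\mathcal E$ we have $\log(Y_0/Y_{k/2})\le4\Lambda$.

For an interval $I=[t,t']$, define
$$R(I)=Y_t\,P_{t,t'}(Y_t,Y_{t'}),\qquad H(I)=\log(Y_t/Y_{t'}),$$
with $H(I)=\infty$ if $Y_{t'}=0$. Choose $s$ uniformly in $[0,k/4]$ and $\log\ell$ uniformly in $[L/4,L/2]$, independently of each other and of $Y$. Set
$$I_*=[s,s+\ell],\qquad W=[s+\ell,s+2\ell],\qquad v=\Lambda/k .$$
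Averaging over $s$ gives
$$\mathbb E\big(1_{\mathcal E}\,H([s,s+2\ell])\mid\ell\big)\le32\,v\ell. \tag{7.2}$$
By (7.1), we have $\mathbb E\big(1_{\mathcal E}\int_{s+1}^{k/2}R([s,t])\,dt\big)\le K$. Averaging over $\ell$, whose density is $4/(L\ell)$, gives
$$\mathbb E\big(1_{\mathcal E}\,\ell R(I_*)\big)\le\frac{4K}L,\qquad \mathbb E\Big(1_{\mathcal E}\int_WR([s,t])\,dt\Big)\le\frac{4K}L. \tag{7.3}$$

Let $b(I)$ be $\log(v|I|R(I))$ truncated to $[-3\Lambda,3\Lambda]$. We claim that
$$\mathbb P\big(b(I_*)\ne\log(v\ell R(I_*))\big)\le C/L. \tag{7.4}$$
For the upper truncation, use (7.3), $K\le kL^2$ and Markov's inequality. For the lower one, (7.2) gives $H(I_*)\le Lv\ell$ outside an event of probability $C/L$. Given $s,\ell$ and $Y_s=p\ge1$, at most $pLv\ell$ endpoints satisfy this constraint. Those with $v\ell R(I_*)<L^{-3}$ have total probability at most $L^{-2}$. This proves (7.4).

Put $j_*=\lfloor L/\Lambda\rfloor$. The dyadic subintervals of $W$ of depth at most $j_*$ have length at least one. Call such an interval $I$ *good* for $Y$ if
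$$Y_s\ge k,\qquad H(I)\le\Lambda v|I|,\qquad \int_IR([s,t])\,dt\le\frac{\Lambda K|I|}{L\ell}.$$
Let $\mathcal T(Y)$ be the tree of intervals of depth less than $j_*$ which are good, together with all their dyadic ancestors. Maximal bad intervals have disjoint interiors. On $\mathcal E$, they therefore cover a fraction of $W$ at most
$$\frac{H(W)}{\Lambda v\ell}+\frac L{\Lambda K}\int_WR([s,t])\,dt .$$
By (7.2) and (7.3), an interval $I$ chosen uniformly at any fixed depth $j<j_*$ satisfies
$$\mathbb P(I\notin\mathcal T(Y))\le C/\Lambda. \tag{7.5}$$

### 7.2 Counting crossings

Let $(Y_t')_{t\ge s}$ be a conditionally independent copy of $(Y_t)_{t\ge s}$ given $(s,\ell,Y_s)$. To break ties, add independent uniform $[0,1)$ variables to the two chains at each integer time, and call the results $\zeta,\zeta'$.

An interval is *crossed* if $\zeta-\zeta'$ has opposite signs at its endpoints. Let $\mathcal N$ be the number of intervals in $\mathcal T(Y)\cap\mathcal T(Y')$ both of whose halves are crossed.

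**Lemma 7.1.** *We have $\mathbb E\,\mathcal N\le C\Lambda^3K/(kL)$.*

**Lemma 7.2.** *We have $\mathbb E\,\mathcal N\ge cL/\Lambda^4$.*

**Proof of Theorem 2.4:** The two lemmas give $K\ge ckL^2/\Lambda^7$. ∎

**Proof of Lemma 7.1:** A *leaf* of a tree of intervals is a half of a member which is not itself a member. Let $\chi(I)$ be the indicator that $I$ is crossed. If $I$ has halves $I_1,I_2$, then $\chi(I_1)+\chi(I_2)-\chi(I)$ equals $2$ when both halves are crossed, and $0$ otherwise. Summing over $\mathcal T(Y)\cap\mathcal T(Y')$ shows that $2\mathcal N$ is at most the number of crossed leaves of this tree.

Each such leaf is a leaf of $\mathcal T(Y)$ or of $\mathcal T(Y')$. By symmetry, it suffices to count the crossed leaves $I$ of $\mathcal T(Y')$ whose parent $\widehat I$ is good for $Y$.

Condition on $s,\ell,Y_s$ and $\zeta'$, and fix a leaf $I$ of $\mathcal T(Y')$. Suppose that it is counted. Each chain then varies by at most $Y_s\Lambda v|\widehat I|$ on $\widehat I$, and the two chains cross. So, for at least half of the times $t\in\widehat I$,
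$$|Y_t-Y_t'|\le2Y_s\Lambda v|\widehat I|\qquad\text{and}\qquad P_{s,t}(Y_s,Y_t)\le\frac{2\Lambda K}{L\ell Y_s}.$$
Since $Y_sv\ge1$, the first condition allows at most $CY_s\Lambda v|I|$ values of $Y_t$. For fixed $t$, the two conditions thus hold with conditional probability at most $C\Lambda^2vK|I|/(L\ell)$.

Averaging over $t$ bounds the probability that $I$ is counted by twice this quantity. The leaves have total length at most $\ell$, which proves the lemma. ∎

**Proof of Lemma 7.2:** Fix $j<j_*$, and choose $I=[t_0,t_2]$ uniformly at depth $j$. Let $t_1$ be its midpoint, let $I_1,I_2$ be its halves, and put $I_0=[s,t_1]$.

Given the position of $I$ in the dyadic tree, each of these four intervals has left endpoint $s+\alpha\ell$ and length $\gamma\ell$, for constants $0\le\alpha\le2$ and $2^{-j_*}\le\gamma\le2$. Its law is therefore within total variation distance $C(j_*/L+k^{-1/2})\le C/\Lambda$ of the law of $I_*$. These intervals are independent of $Y$. It follows that
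$$B:=b(I)+b(I_0)-b(I_1)-b(I_2)\qquad\text{satisfies}\qquad|B|\le12\Lambda,\quad|\mathbb EB|\le C. \tag{7.6}$$

By (7.2) and (7.4), outside an event of probability $C/\Lambda$, none of the four terms is truncated and $Y_{t_1}\ge Y_s/2>0$. In that case,
$$Z:=\frac{P_{t_0,t_2}(Y_{t_0},Y_{t_2})\,P_{s,t_1}(Y_s,Y_{t_1})}{P_{t_0,t_1}(Y_{t_0},Y_{t_1})\,P_{t_1,t_2}(Y_{t_1},Y_{t_2})}=\frac{Y_{t_1}}{Y_s}\,\frac{|I|}{4|I_0|}\,e^B\ \ge\ 2^{-j-4}e^B. \tag{7.7}$$

Now condition on $(s,\ell,I,Y_s)$, and write $(x,y,z)=(\zeta_{t_0},\zeta_{t_1},\zeta_{t_2})$. Use $\mathsf p$ for the marginal and conditional densities of this triple. Both $B$ and $Z$ are functions of it, and the Markov property gives $Z=\mathsf p(y)/\mathsf p(y\mid x,z)$.

We construct a different coupling $\mathbb Q$ of $\zeta$ and $\zeta'$. To *raise* one coordinate of the triple, take its quantile in the conditional law given the other two. Add an independent uniform $[0,1/\Lambda]$ variable modulo one, and transform back. To *lower* the coordinate, subtract instead. Either operation has three properties:

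- It preserves the law of the triple.
- It moves the coordinate strictly in the named direction with probability at least $1-1/\Lambda$.
- Its transition density is at most $\Lambda$ times the conditional density of that coordinate.

Starting from $\zeta$, lower $y$ to $y'$, then raise $x$ to $x'$, then raise $z$ to $z'$. Draw the rest of $\zeta'$ from its conditional law given $(x',y',z')$. Under $\mathbb Q$, both paths have their original law, and $(x,y',z)$ has the law of $(x,y,z)$.

Given $\zeta$, the density of $(x',y',z')$ is at most $\Lambda^3\,\mathsf p(y'\mid x,z)\,\mathsf p(x'\mid y')\,\mathsf p(z'\mid y')$. Comparison with the conditionally independent coupling gives
$$\frac{d\mathbb Q}{d\mathbb P}\le\frac{\Lambda^3}{Z(x,y',z)}\qquad\mathbb Q\text{-almost surely}. \tag{7.8}$$

Remove the conditioning. Let $\mathcal A$ be the event that the three moves have the named directions, that $I\in\mathcal T(Y)\cap\mathcal T(Y')$, and that (7.7) holds at $(x,y',z)$. By (7.5) and the preceding estimates, $\mathbb Q(\mathcal A^c)\le C/\Lambda$. With $B$ evaluated at $(x,y',z)$, (7.6) therefore gives $\mathbb E_{\mathbb Q}(B\mid\mathcal A)\ge-C$.

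On $\mathcal A$ we have $x<x'$, $y>y'$ and $z<z'$, so $I$ is counted in $\mathcal N$. By (7.8) and Jensen's inequality,
$$\mathbb P(I\text{ is counted in }\mathcal N)\ge\Lambda^{-3}\,2^{-j-4}\,\mathbb E_{\mathbb Q}\big(1_{\mathcal A}\,e^B\big)\ge c\,2^{-j}\Lambda^{-3}.$$
There are $2^j$ intervals at depth $j$. Summing over $j<j_*$ gives $\mathbb E\,\mathcal N\ge cj_*\Lambda^{-3}$. ∎

## Appendix

### Proof of Lemma 5.1

Let $x$ and $\lambda$ be the minimizer and multiplier in (5.2). Put $\theta=-\frac12\log x$ and $\widehat Q(y)=yQ'(y)$.

*Step 1: the domain.* The function $\widehat Q^{-1}(y)/y$ is positive and real analytic on $[0,\infty)$. Hence $\log(\omega^2x(\xi))$ is an even real analytic function on the boundary circle $i\mathbb R\cup\{\infty\}$. It is the real part there of a function $F$ which is holomorphic near $\overline{\mathbb H}\cup\{\infty\}$ and real on $[0,\infty)$. Define
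$$\Theta(s)=\log(s+1/2)-F(s)/2,\qquad \phi=e^{-\Theta}.$$
Then $\Re\Theta(i\xi)=\theta(\xi)$, and $\phi$ has a simple zero at infinity. The Poisson formula, (1.2) and $\int\log x\,d\kappa=0$ give $\phi(1/2)=1$.

Differentiating (5.2), and using that $\widehat Q$ has nonnegative coefficients and no constant term, we find
$$\xi\theta'(\xi)=\frac{\xi^2}{\omega^2}\,\frac{\widehat Q(x)}{x\widehat Q'(x)}\in(0,1)\qquad(\xi\ne0).$$
At $s=i\xi$ we have $\Re(s\Theta'(s))=\xi\theta'(\xi)$ and $\Im\Theta'(s)=-\theta'(\xi)$. The maximum principle, in the half plane and in the first quadrant respectively, gives
$$0<\Re\big(s\Theta'(s)\big)<1\quad(s\in\mathbb H),\qquad \Im\Theta'(s)<0\quad(\Re s\ge0,\ \Im s>0). \tag{A.1}$$

The first inequality shows that $\Theta$ increases strictly on $[0,\infty)$. Integrating it along circular arcs gives
$$0<\Im\Theta(s)<\pi/2\qquad(\Re s\ge0,\ \Im s>0). \tag{A.2}$$
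By the second inequality, the mean of $\Theta'$ on a segment of the closed first quadrant is nonzero, unless the segment is real. Thus $\Theta$ is injective on that quadrant; this is the Noshiro–Warschawski argument. By (A.2) and conjugation symmetry, $\phi$ is injective on $\overline{\mathbb H}\cup\{\infty\}$.

Moreover, $\Theta'$ has no zero in $\overline{\mathbb H}$. Away from $0$ this follows from (A.1). At $0$, a multiple zero of $s\Theta'(s)$ would contradict the positivity of its real part on a half disc.

Consequently, $\Omega=\phi(\mathbb H)$ is a bounded domain in $\{\Re z>0\}$ whose boundary is an analytic Jordan curve. We have $1\in\Omega$ and $0\in\partial\Omega$.

*Step 2: a potential.* For $z=\phi(s)$, put
$$u(z)=\Re\int_\infty^s\frac{2\lambda\,\Theta'(t)}{t^2-1/4}\,dt .$$
The only pole in $\overline{\mathbb H}$ is at $1/2$, and its residue $2\lambda\Theta'(1/2)$ is real. So $u$ is single valued and harmonic on $\Omega\setminus\{1\}$. It is smooth up to $\partial\Omega$, with $u(0)=0$.

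Integration by parts, (5.2) and the Poisson formula for $s\Theta'(s)$ give
$$\mathcal J(Q)=\frac1{2\pi}\int2\xi\theta'(\xi)\,\widehat Q(x)\,d\xi=2\lambda\int\xi\theta'\,d\kappa=\lambda\Theta'(1/2).$$
Hence $u-2\mathcal J(Q)\log|z-1|$ is harmonic near $1$.

By the chain rule,
$$z\,\partial_zu=\frac\lambda{1/4-s^2},\qquad z\,\partial_zq=\widehat Q(|z|^2). \tag{A.3}$$
At $s=i\xi$, both expressions equal $\lambda/\omega^2$. The function $\psi=q-u$ therefore has zero gradient along $\partial\Omega$. Since $\psi(0)=0$, it also vanishes on $\partial\Omega$.

*Step 3: positivity.* By (A.2), the points $z\in\Omega$ below the real axis correspond to $s$ in the first quadrant. At such points, (A.3) gives
$$\frac{\partial\psi}{\partial\arg z}=2\,\Im\frac\lambda{1/4-s^2}>0 .$$
Move $z$ clockwise along its circle about the origin. It reaches $\partial\Omega$, because $\Omega\subset\{\Re z>0\}$. Along the way $\psi$ decreases to $0$, so $\psi(z)\ge0$. Symmetry and continuity give $\psi\ge0$ throughout $\Omega$.

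*Step 4: conclusion.* Extend $\psi$ by zero outside $\Omega$. Since $\psi$ and its gradient vanish on the boundary, its distributional Laplacian is $1_\Omega\,\Delta q-4\pi\mathcal J(Q)\,\delta_1$. Having compact support, $\psi$ is the logarithmic potential of its Laplacian:
$$\psi(z)=\int_\Omega\log|z-w|\ \mathsf m(dw)-2\mathcal J(Q)\log|z-1|,\qquad z\ne1 .$$
Subtracting the identity $\psi(0)=0$ and using $\psi\ge0$ proves the lemma for $z\ne1$. The case $z=1$ is trivial. ∎

## References

[1] Y. F. Atchadé. *A cautionary tale on the efficiency of some adaptive Monte Carlo schemes.* Ann. Appl. Probab., vol. 20, pp. 841–868 (2010).

[2] B. Bercu, P. Del Moral and A. Doucet. *A functional central limit theorem for a class of interacting Markov chain Monte Carlo methods.* Electron. J. Probab., vol. 14, pp. 2130–2155 (2009).

[3] B. Bercu, P. Del Moral and A. Doucet. *Fluctuations of interacting Markov chain Monte Carlo methods.* Stochastic Process. Appl., vol. 122, pp. 1304–1331 (2012).

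[4] A. Brockwell, P. Del Moral and A. Doucet. *Sequentially interacting Markov chain Monte Carlo methods.* Ann. Statist., vol. 38, pp. 3387–3411 (2010).

[5] T. Carleman. *Zur Theorie der linearen Integralgleichungen.* Math. Z., vol. 9, pp. 196–217 (1921).

[6] P. Del Moral. *Feynman-Kac Formulae.* Springer, New York (2004).

[7] P. Del Moral and A. Doucet. *Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations.* Ann. Appl. Probab., vol. 20, pp. 593–639 (2010).

[8] K. Du, Y. Jiang and X. Li. *Sequential propagation of chaos.* arXiv:2301.09913 (2023).

[9] D. M. Cifarelli and E. Regazzini. *Distribution functions of means of a Dirichlet process.* Ann. Statist., vol. 18, pp. 429–442 (1990).

[10] G. Fort, E. Moulines, P. Priouret and P. Vandekerkhove. *A central limit theorem for adaptive and interacting Markov chains.* Bernoulli, vol. 20, pp. 457–485 (2014).

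[11] H. Hedenmalm and S. Shimorin. *Hele-Shaw flow on hyperbolic surfaces.* J. Math. Pures Appl., vol. 81, pp. 187–222 (2002).

[12] M. Sakai. *Quadrature Domains.* Lecture Notes in Mathematics 934, Springer (1982).

[13] P. Seiler, A. Pant and K. Hedrick. *Disturbance propagation in vehicle strings.* IEEE Trans. Automat. Control, vol. 49, pp. 1835–1842 (2004).

[14] M. Shkolnikov and L. C. Yeung. *Universal central limit theorem for non-exchangeable interacting diffusions.* arXiv:2607.07598 (2026).

[15] Z. Wang and X. Zhao. *A logarithmic fluctuation hierarchy for sequential interacting diffusions.* arXiv:2607.22470 (2026).
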